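\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Testing and Estimating Large Covariance and Precision Matrices:
Equivalence with Matrix Denoising When $p\gg n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax results for large covariance and precision matrices tend to agree with those for a symmetric matrix observed in Gaussian white noise. This paper proves general equivalence theorems of this kind when the dimension $p$ far exceeds the sample size $n$. If $\log p=o(n)$, testing a given covariance matrix against an arbitrary set of well-conditioned alternatives needs the same sample size in the two models, up to explicit constants. If the alternatives are close to the null in spectral norm, the minimax risks themselves agree. For precision matrices with $k$ nonzero entries per column, the equivalence extends to the estimation of every bounded functional under quadratic loss, over every subclass, provided $k^2\ll n$ and $pk\ll n^2$ up to logarithmic factors.

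These results cannot be obtained by converting one kind of data into the other, since Le Cam equivalence is shown to fail when $p/n\to\infty$. The proofs interpolate between the two models. A main step is a pair of dimension-free Kullback--Leibler inequalities, in which the sample size is replaced by a chi-square or a Poisson variable.
\end{abstract}

\section{Introduction}
\label{intro.sec}

Covariance and precision matrices are the unknown parameters in principal component analysis, discriminant analysis and Gaussian graphical models. When there are more variables than observations, inference about them rests on structural assumptions, and each assumption raises its own minimax problem.

Many of these problems have been solved. Cai and Zhou (2012) found the spectral norm rate for sparse covariance matrices, and Cai, Liu and Zhou (2016) found it for sparse precision matrices. Functionals were treated by Ren et al.\ (2015) and by Fan, Rigollet and Wang (2015). Tests were treated by Cai and Ma (2013), Berthet and Rigollet (2013), and Arias-Castro, Bubeck and Lugosi (2015). The answers resemble those for normal means, but each has needed a separate proof. For example, the longest argument of Cai, Liu and Zhou bounds the affinity between one normal distribution and a normal mixture. It does so by showing that a determinant behaves like the overlap of two sparse vectors, which is the quantity that one meets for normal means.

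This suggests a general principle, valid for all parameter spaces at once and in particular in their regime $p\ge cn^\beta$, $\beta>1$. The difficulty is that the sample covariance matrix then has rank $n\ll p$ and is very far from a matrix with independent normal entries. The aim of the present paper is to establish such a principle.

Let $\Sigma$ be a $p\times p$ covariance matrix and $\Omega=\Sigma^{-1}$. We compare the sampling experiment and the denoising experiment,
\[
\cS_n:\quad X_1,\dots,X_n\overset{iid}{\sim}N_p(0,\Sigma),
\qquad\qquad
\cW_t:\quad Y=\Sigma+t^{-1/2}W .
\]
Here $W$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. For a testing problem, $R_S(n)$ and $R_W(t)$ denote the minimax sums of the two error probabilities. For a function $f$ from a parameter space $\Theta$ into a Hilbert space, $\bar B_S(n)$ and $\bar B_W(t)$ denote the minimax risks $\inf_{\hat f}\sup_\Theta\E|\hat f-f(\Sigma)|^2$. For constants $0<a\le1\le b$, the class of sparse Gaussian graphical models is
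\[
\mathcal G(k)=\{\Sigma:\ aI\preceq\Sigma\preceq bI,\ \text{each column of $\Sigma^{-1}$ has at most $k$ nonzero entries}\}.
\]
The following theorem summarizes the main results. The dimension, the parameter space and the functional may all depend on $n$.

\begin{theorem}
\label{main.thm}
Fix $0<\gamma<1$ and $q>0$.
\begin{enumerate}
\item[(i)] Let $\log p=o(n)$, and let $\Theta$ be any set of covariance matrices with $\sup_\Theta\|\Sigma-I\|\to0$ in spectral norm. For testing $\Sigma=I$ against $\Sigma\in\Theta$,
\begin{equation}
\label{test.eq}
R_W\big((1+\gamma)n\big)-o(1)\le R_S(n)\le R_W\big((1-\gamma)n\big)+o(1).
\end{equation}
\item[(ii)] Let $k^2\le n(\log n)^{-6}$ and $pk\le n^2(\log n)^{-6}$. For all large $n$, every $\Theta\subseteq\mathcal G(k)$ and every $f$ with $|f|\le1$,
\begin{equation}
\label{est.eq}
\bar B_W\big((1+\gamma)n/a^2\big)-n^{-q}\le\bar B_S(n)\le\bar B_W\big((1-\gamma)n/b^2\big)+n^{-q}.
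\end{equation}
\end{enumerate}
\end{theorem}

Part (i) assumes no sparsity or other structure, and it transfers detection boundaries together with their constants. A version with constant factors holds for all alternatives with spectrum in $[a,b]$. Part (ii) covers, after rescaling, entries of $\Omega$, quadratic forms, eigenvalues, the log-determinant, the adjacency matrix of the graph, and $\Omega$ itself under the Frobenius norm. In both parts a single observation may carry an unbounded amount of information, so local asymptotic normality is not available.

Equivalence with Gaussian white noise was established for regression by Brown and Low (1996), for density estimation by Nussbaum (1996), and for spectral densities by Golubev, Nussbaum and Zhou (2010). For covariance matrices, a normalized Wishart matrix approaches $W$ in total variation when $p^3=o(n)$, and is asymptotically singular to it when $p^3/n\to\infty$ (Jiang and Li, 2015; Bubeck et al., 2016). The closest earlier work concerns a single sparse spike. Brennan and Bresler (2019) gave reductions from the denoising model to the sampling model in certain regimes. Bresler and Harbuzova (2025) gave reductions in the other direction for $n\gg p^2$, and for part of the parameter range when $n\gg p$. These reductions run in polynomial time, a question that is not considered here. All of the results just listed construct a Markov kernel between the experiments. We show that for $p\gg n$ no kernel can generate the sample from $Y$, even over a sparse class, and we compare the risks directly.

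The paper is arranged as follows. Section \ref{method.sec} introduces the interpolation. Section \ref{equiv.sec} states the equivalence theorems, and Section \ref{limits.sec} shows that two natural strengthenings are false. Section \ref{discussion.sec} discusses consequences and open questions. All proofs are in Section \ref{proof.sec}.

\section{Methodology}
\label{method.sec}

We first fix notation. For a matrix $A$, the spectral norm is $\|A\|$, the Frobenius norm is $\|A\|_F$, and the largest absolute entry is $|A|_\infty$. Euclidean and Hilbert space norms are written $|\cdot|$. The affinity of two distributions is $\|\PP\wedge\mathbb Q\|=\int\min(d\PP,d\mathbb Q)$. We put $\Delta=\Sigma-I$ and $S=n^{-1}\sum_iX_iX_i^T$.

All priors have finite support. This loses nothing, by the minimax theorem for dominated families (Le Cam, 1986). The minimax testing risk is the supremum of $\|\PP_{\pi_0}\wedge\PP_{\pi_1}\|$ over such priors on the two hypotheses, and the minimax quadratic risk of a bounded functional is the supremum of its Bayes risks over such priors.

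The comparison has two steps.

\medskip\noindent\textbf{Step 1: An interpolating experiment.} For $0\le s\le1$ and $t\ge0$, draw $\Delta$ from a prior $\pi$ and observe, independently given $\Delta$,
\begin{equation}
\label{hybrid.eq}
X_1,\dots,X_n\overset{iid}{\sim}N_p(0,I+s\Delta),\qquad y=(\sqrt t\,\Delta+W)/\sqrt2 .
\end{equation}
This is $\cS_n$ at $(s,t)=(1,0)$, and it is equivalent to $\cW_t$ at $s=0$. Write $\E$ for expectation under the joint law and $\av{\cdot}$ for posterior expectation. Let $\ell$ be the log likelihood ratio of the marginal law of the data to their law under $\Delta=0$. For a function $f$ of the parameter, set
\[
u=\av f,\qquad M=\av{f\Delta}-\av f\av\Delta,\qquad K=\E\ell,\qquad V=\E|u|^2 .
\]
Thus $K$ is a Kullback--Leibler divergence and $\E|f|^2-V$ is the Bayes risk. If $f$ is vector valued, identities are read coordinate by coordinate and squared norms are summed over coordinates. Let $\nabla_i$ be the gradient in $X_i$.

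\begin{lemma}
\label{rates.lem}
For $s,t>0$,
\begin{align*}
\partial_tK&=\tfrac14\E\|\av\Delta\|_F^2,& \partial_sK&=\frac1{2s}\sum_i\E|\nabla_i\ell|^2,\\
\partial_tV&=\tfrac12\E\|M\|_F^2,& \partial_sV&=\frac1s\sum_i\E|\nabla_iu|^2 .
\end{align*}
\end{lemma}

\noindent\textbf{Step 2: Relating the two derivatives.} Put $G=I-(I+s\Delta)^{-1}$. For a matrix valued function $F$ of the data, define the vector
\[
\nabla_i^*F=F^T(I-\av G)X_i-\operatorname{div}_iF,\qquad(\operatorname{div}_iF)_h=\sum_j\partial F_{jh}/\partial X_{ij}.
\]
The marginal density of the data has logarithmic gradient $-(I-\av G)X_i$ in $X_i$. Hence $\nabla_i^*$ is the adjoint of $\nabla_i$ under the marginal law, applied to each column of $F$.

\begin{lemma}
\label{key.lem}
For each $i$,
\[
\nabla_i\ell=s\,\nabla_i^*\av\Delta\qquad\text{and}\qquad(I+s\av\Delta)\nabla_iu=s\,\nabla_i^*M .
\]
\end{lemma}

If $\nabla_i^*$ preserved $L^2$ norms and $\|\Delta\|$ were small, the two lemmas would give $\partial_s\approx2ns\,\partial_t$ for both $K$ and $V$. These quantities would then be nearly constant on the curve $t=n(1-s^2)$, which joins $\cW_n$ to $\cS_n$. The work lies in controlling the failure of $\nabla_i^*$ to preserve norms. For $K$, the excess is bounded by the mixed derivative $\partial_s\partial_tK$, and the resulting differential inequality can be solved exactly. For $V$, the defect is the quadratic form of a symmetric operator, which we bound through its high powers.

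\begin{remark}
Lemma \ref{rates.lem} consists of standard identities of de Bruijn type; see Guo, Shamai and Verd\'u (2005). Interpolation with a Gaussian side channel and the use of posterior replicas come from spin glass theory (Guerra and Toninelli, 2002; Barbier and Macris, 2019). The first identity of Lemma \ref{key.lem} says that $I+s\av\Delta$ is a Stein kernel. Stein kernels were used to bound entropy by Ledoux, Nourdin and Peccati (2015). Comparing divergences over all priors is in the spirit of the less noisy order of K\"orner and Marton (1977).
\end{remark}

\section{Equivalence for Testing and Estimation}
\label{equiv.sec}

\subsection{Testing a Given Covariance Matrix}

In this subsection all matrices satisfy $aI\preceq\Sigma\preceq bI$. The numbers $a\le1\le b$ may depend on $n$ but stay in a compact subset of $(0,\infty)$. For a prior $\pi$, let $K_S(n)$ and $K_W(t)$ be the Kullback--Leibler divergences of the mixture $\PP_\pi$ from the law under $\Sigma=I$, in $\cS_n$ and in $\cW_t$.

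\begin{theorem}
\label{kl.thm}
For every $n$, $p$, $t$ and every prior,
\[
K_S(n)\le\E\,K_W(T)\qquad\text{and}\qquad K_W(t)\le\E\,K_S(N),
\]
where $T$ is chi-square with $n/a$ degrees of freedom and $N$ is Poisson with mean $bt$.
\end{theorem}

The dimension does not appear and there is no remainder. By convexity of the divergence, $K_W(t)\le Cpt$ and $K_S(n)\le Cpn$. Chi-square and Poisson tail bounds therefore give, for $0<\gamma<1$,
\begin{equation}
\label{sandwich.eq}
K_W\big((1-\gamma)n/b\big)-Cpn\,e^{-c\gamma^2n}\le K_S(n)\le K_W\big((1+\gamma)n/a\big)+Cpn\,e^{-c\gamma^2n}.
\end{equation}
A single divergence does not determine a testing risk. Because \eqref{sandwich.eq} holds for every prior, however, it leads to the following result.

\begin{theorem}
\label{test.thm}
Let $\log p=o(n)$ and fix $0<\gamma<1$. Consider testing $\Sigma=I$ against an arbitrary set $\Theta\subseteq\{aI\preceq\Sigma\preceq bI\}$.
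\begin{enumerate}
\item[(i)] If $R_W((1-\gamma)n/b)\to0$, then $R_S(n)\to0$. If $R_S(n)\to0$, then $R_W((1+\gamma)n/a)\to0$.
\item[(ii)] If $a\to1$ and $b\to1$, then \eqref{test.eq} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
A general null $\Sigma_0$ reduces to $I$ on multiplying the observations by $\Sigma_0^{-1/2}$. An unknown mean costs at most one observation, here and below.
\end{remark}

\subsection{Estimation and Composite Hypotheses}

We now allow an arbitrary target. Let $B_S(n)$ and $B_W(t)$ be the Bayes risks for estimating $f(\Sigma)$ under quadratic loss. Define
\begin{equation}
\label{nbhd.eq}
\cN_n(\eta)=\big\{I+\Delta:\ \|\Delta\|\le\eta,\ \|\Delta\|_F\le\eta\sqrt n,\ |\tr\Delta|\le\eta n\big\}.
\end{equation}
Divergences between points of this set can be as large as order $\eta^2n^2$.

\begin{theorem}
\label{mmse.thm}
There is an absolute constant $C_0$ with the following property. Let $\eta\ge1/n$, let $r$ be a positive integer, and suppose that $\epsilon=C_0r\sqrt\eta\le1/2$. Then for every $p$, every prior on $\cN_n(\eta)$ and every $f$ with $|f|\le1$,
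\[
B_W\big((1+\epsilon)n\big)-n^2e^{-2r}\le B_S(n)\le B_W\big((1-\epsilon)n\big)+n^2e^{-2r}.
\]
The same inequalities hold for the minimax risks over any subset of $\cN_n(\eta)$.
\end{theorem}

Taking $r$ to be a multiple of $\log n$ makes the remainder smaller than any given power of $n$. Quadratic risks under all priors also determine testing risks.

\begin{theorem}
\label{composite.thm}
Let $\eta=o((\log n)^{-2})$ and let $p$ be arbitrary. Then \eqref{test.eq} holds for testing any subset of $\cN_n(\eta)$ against any other.
\end{theorem}

A sparse graphical model need not lie near the identity. A pilot estimator localizes it to a set of the form \eqref{nbhd.eq}, which yields a global result.

\begin{theorem}
\label{sparse.thm}
Fix $a$, $b$, $\gamma$ and $q$, and let $k^2\le n(\log n)^{-6}$ and $pk\le n^2(\log n)^{-6}$. For all large $n$, every prior on $\mathcal G(k)$ and every $f$ with $|f|\le1$,
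\[
B_W\big((1+\gamma)n/a^2\big)-n^{-q}\le B_S(n)\le B_W\big((1-\gamma)n/b^2\big)+n^{-q}.
\]
\end{theorem}

The factors $a^{-2}$ and $b^{-2}$ are the ratios of the Fisher informations of $\cS_n$ and $\cW_n$ at $aI$ and at $bI$. Theorem \ref{main.thm} follows from Theorems \ref{test.thm} and \ref{sparse.thm}.

\section{Limits of the Equivalence}
\label{limits.sec}

One might hope for equivalence in all decision problems. For graphical models one might also prefer a denoising model with mean $\Omega$, since that mean is sparse. Both hopes fail once $p\gg n$.

\begin{theorem}
\label{limits.thm}
Let $p/n\to\infty$ and $\log p=o(\sqrt n)$, and fix $C_1>0$. Let $\mathcal Z$ be the set of symmetric matrices with zero diagonal, at most $\log p$ nonzero entries per column, and entries bounded by $n^{-1/2}$.
\begin{enumerate}
\item[(i)] There is a Bayes decision problem on $\{\Sigma=I+A:A\in\mathcal Z\}$, with zero-one loss, whose risk tends to $0$ in $\cS_1$ and to $1$ in $\cW_{C_1n}$.
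\item[(ii)] There is a subset of $\{\Omega=I+A:A\in\mathcal Z\}$ for which the minimax risk of testing $\Omega=I$ tends to $0$ in $\cS_n$, but tends to $1$ when one observes $\Omega+(C_1n)^{-1/2}W$.
\end{enumerate}
\end{theorem}

By (i), not even one observation can be simulated from $\cW_{C_1n}$. This happens on parameter spaces covered by Theorem \ref{test.thm}, and also by Theorem \ref{composite.thm} when $p\le n^2(\log n)^{-6}$. By (ii), the mean of the denoising model cannot be changed from $\Sigma$ to $\Omega$, although it is $\Omega$ that carries the structure.

\section{Discussions}
\label{discussion.sec}

Theorem \ref{test.thm} turns results on normal means into results on dependence. For example, let $\Sigma=I+\tau A$, where $A$ ranges over the adjacency matrices of an arbitrary family of graphs with degrees at most $k$, and $k\tau\to0$. Then $\cW_n$ is the combinatorial testing problem of Addario-Berry et al.\ (2010), with signal strength $\tau\sqrt n$. Any sharp detection boundary for that problem is therefore the boundary for detecting the corresponding pattern of correlations, whenever $\log p=o(n)$.

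Cai, Liu and Zhou (2016) compared sparse precision matrices with sparse covariance matrices through their rates of convergence. The present results locate a structural difference. A sparse covariance model corresponds to a sparse normal mean. A sparse precision model corresponds to a normal mean whose inverse is sparse, and Theorem \ref{limits.thm}(ii) shows that this nonlinearity matters when $p\gg n$, even as $\|\Omega-I\|\to0$.

Two questions are not settled here. First, we do not know whether the restriction $pk\ll n^2$ is needed for estimation and composite hypotheses. Theorem \ref{test.thm} shows that it is not needed for a simple null. Second, we do not transfer risks under losses that are not Hilbertian, such as the spectral norm of the whole matrix. For such losses the proof of Theorem \ref{composite.thm} transfers the affinities between mixtures on $\cN_n(\eta)$. These are the quantities on which Le Cam's method, Assouad's lemma and the two-directional bound of Cai and Zhou (2012) depend.

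\section{Proofs}
\label{proof.sec}

We first prove Lemmas \ref{rates.lem} and \ref{key.lem} and state three further lemmas. The theorems are then proved in order, and the most involved lemma is proved last. Since priors have finite support, the log likelihood ratios and posterior means below are smooth, with derivatives of polynomial growth. This justifies the differentiations under the integral sign and the integrations by parts. We write $\PP_0$ and $\E_0$ for the law and expectation under $\Delta=0$.

\subsection{Proofs of Lemmas \ref{rates.lem} and \ref{key.lem} and Additional Technical Lemmas}

\noindent\textbf{Proof of Lemma \ref{rates.lem}.} Under $\PP_0$, the $X_i$ are standard normal, and $y$ is standard normal on the symmetric matrices with the Frobenius inner product. Let $L_\Delta=d\PP_\Delta/d\PP_0$, $L=\sum\pi(\Delta)L_\Delta$ and $L^f=\sum\pi(\Delta)f(\Delta)L_\Delta$. Then $K=\E_0L\log L$ and $V=\E_0|L^f|^2/L$.

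Running the Ornstein--Uhlenbeck process on the $X_i$ for time $v$ preserves $\PP_0$ and replaces $s$ by $se^{-2v}$. Hence $L$ and $L^f$ solve $2s\,\partial_sg=-\mathcal Lg$, where $\mathcal L$ is its generator. Integration by parts gives
\[
2s\,\partial_sK=\sum_i\E|\nabla_i\ell|^2,\qquad s\,\partial_sV=\sum_i\E|\nabla_iu|^2 .
\]
Running the process on $y$ replaces $t$ by $te^{-2v}$, so likewise
\begin{equation}
\label{ty.eq}
2t\,\partial_tK=\E\|\nabla_y\ell\|_F^2,\qquad t\,\partial_tV=\E\|\nabla_yu\|_F^2 .
\end{equation}
Finally, $\nabla_y\ell=\sqrt{t/2}\,\av\Delta$ and $\nabla_yu=\sqrt{t/2}\,M$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{key.lem}.} Since $\nabla_i\log L_\Delta=GX_i$,
\[
\nabla_i\ell=\av GX_i,\qquad\nabla_iu=(\av{fG}-u\av G)X_i .
\]
For a matrix valued function $\Phi$ of $\Delta$, the same calculation gives $\operatorname{div}_i\av\Phi=(\av{\Phi^TG}-\av{\Phi^T}\av G)X_i$. Thus $\nabla_i^*\av\Phi=\av{\Phi^T(I-G)}X_i$. As $s\Delta(I-G)=G$, the choice $\Phi=\Delta$ proves the first identity. By the product rule,
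\[
s\nabla_i^*M=s\nabla_i^*\av{f\Delta}-su\nabla_i^*\av\Delta+s\av\Delta\nabla_iu=\nabla_iu+s\av\Delta\nabla_iu .
\]
This proves the second identity. \qed

\medskip
The next lemma trades a small loss of signal for a bounded divergence. Passing between weak and strong testing in additive Gaussian models is also studied by Nagda and Wein (2026). For $0<\theta\le1$, let $\mathcal E_\theta$ denote either $\cW_{\theta t}$, or $n$ observations from $N_p(0,I+\theta\Delta)$.

\begin{lemma}
\label{prune.lem}
Let $\pi$ be a prior on $\{0\prec\Sigma\preceq bI\}$ with $\|\PP_\pi\wedge\PP_0\|\ge3\delta>0$ in $\mathcal E_1$, and let $0<\theta_0<1$. There is a prior $\pi'$, supported within the support of $\pi$, whose affinity in $\mathcal E_1$ is at least $\|\PP_\pi\wedge\PP_0\|-2\delta$, and whose divergence from $\PP_0$ in $\mathcal E_{\theta_0}$ is at most
\[
2\log(1/\delta)+\frac{2b}{\delta\log(1/\theta_0)} .
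\]
\end{lemma}

\noindent\textbf{Proof.} Run the Ornstein--Uhlenbeck process from the standardized data of $\mathcal E_1$. This produces data from every $\mathcal E_\theta$ on one probability space. Under $\PP_0$ the likelihood ratios $L_\theta$ of the mixtures form a martingale in $\theta$. By Doob's inequality, the event $A=\{\sup_{\theta_0\le\theta\le1}L_\theta\le1/\delta\}$ has $\PP_0(A^c)\le\delta$.

Let $\mathcal B=\{\Delta:\PP_\Delta(A)\ge\delta\}$. For any test $\phi$, the randomized test $\max(\phi,1_{A^c})$ shows that
\[
\|\PP_\pi\wedge\PP_0\|\le\E_0\phi+\sum_{\Delta\in\mathcal B}\pi(\Delta)\E_\Delta(1-\phi)+2\delta .
\]
Taking $\phi=0$ gives $\pi(\mathcal B)\ge\delta$. Let $\pi'$ be $\pi$ conditioned on $\mathcal B$. Minimizing over $\phi$ gives the claim about its affinity.

Let $\ell'$ and $K(\theta)$ be the log likelihood ratio and the divergence for $\pi'$ in $\mathcal E_\theta$, and put $h=2\log(1/\delta)$. Since $\pi'\le\pi/\delta$, we have $\PP_\Delta(\ell'\le h)\ge\delta$ for $\Delta\in\mathcal B$ and $\theta_0\le\theta\le1$. Chebyshev's inequality and the Gaussian Poincar\'e inequality give
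\[
\delta(\E_\Delta\ell'-h)_+^2\le\operatorname{Var}_\Delta(\ell')\le b\,\E_\Delta|\nabla\ell'|^2 .
\]
Average over $\pi'$, and use Jensen's inequality together with Lemma \ref{rates.lem} or \eqref{ty.eq}. The result is
\[
\delta(K(\theta)-h)_+^2\le2b\theta\,\frac{dK}{d\theta}.
\]
If $K(\theta_0)>h$, integration over $[\theta_0,1]$ gives $(K(\theta_0)-h)^{-1}\ge\delta\log(1/\theta_0)/(2b)$. \qed

\medskip
For two densities $g_0,g_1$ and $0<\alpha<1$, put
\[
g_\alpha=\alpha g_1+(1-\alpha)g_0,\qquad J(\alpha)=\int(g_1-g_0)^2/g_\alpha .
\]

\begin{lemma}
\label{binary.lem}
Let $J_n$ and $\tilde J_n$ correspond to two sequences of pairs of densities. If $\int\psi\,(J_n-\tilde J_n)\,d\alpha\to0$ for every smooth $\psi$ with compact support in $(0,1)$, then the difference of the two affinities tends to zero.
\end{lemma}

\noindent\textbf{Proof.} Let $\nu$ be the law of $z=(g_1-g_0)/(g_1+g_0)\in[-1,1]$ under $g_{1/2}$. The affinity is $1-\int|z|\,d\nu$, and
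\[
J(\alpha)=\int\frac{4z^2}{1+(2\alpha-1)z}\,d\nu .
\]
Along any subsequence on which $\nu_n$ and $\tilde\nu_n$ converge weakly, the two limits have the same function $J$. Expanding at $\alpha=1/2$ shows that they have the same moments of all orders at least two. They therefore agree away from $z=0$, and so have the same $\int|z|\,d\nu$. \qed

\medskip
In the experiment \eqref{hybrid.eq}, give matrix valued functions the inner product $(F,F')=\E\tr F^TF'$, with norm $\|\cdot\|_{L^2}$. Define the symmetric operator
\[
\cA=\frac1n\sum_{i=1}^n\nabla_i\nabla_i^*-\mathrm{Id}.
\]
Here the gradient of a vector is the matrix whose columns are the gradients of its entries.

\begin{lemma}
\label{power.lem}
There is an absolute constant $C_2$ such that, if $\eta\ge1/n$ and $C_2r\sqrt\eta\le1$, then for every prior on $\cN_n(\eta)$, every $|f|\le1$ and all $s,t$,
\[
\|\cA^rM\|_{L^2}\le2\sqrt n\,(C_2r\sqrt\eta)^r .
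\]
\end{lemma}

\subsection{Proof of Theorem \ref{kl.thm}}

Let $Q=\E\|\av\Delta\|_F^2=4\partial_tK$.

\medskip\noindent\textbf{The first inequality.} Let $H_i$ be the negative Hessian in $X_i$ of the log marginal density. Then
\[
H_i=\av{(I+s\Delta)^{-1}}-\operatorname{Cov}(GX_i\mid\text{data})\preceq a^{-1}I .
\]
Write $\partial_j=\partial/\partial X_{ij}$. A vector field $v$ satisfies $\partial_j\nabla_i^*v=\nabla_i^*\partial_jv+(H_iv)_j$. Two integrations by parts and the Cauchy--Schwarz inequality give
\[
\E(\nabla_i^*v)^2=\E\,v^TH_iv+\E\sum_{j,k}\partial_jv_k\,\partial_kv_j\le a^{-1}\E|v|^2+\E\sum_k|\nabla_iv_k|^2 .
\]
Apply this to each column of $\av\Delta$ and sum over $i$. By Lemma \ref{rates.lem} with $f=\Delta$, the gradient terms add up to $s\,\partial_sQ$. Lemmas \ref{rates.lem} and \ref{key.lem} now give, with $\nu=n/a$,
\[
\partial_sK\le\frac s2\,(\nu Q+s\,\partial_sQ),\qquad\text{that is,}\qquad(1-2s^2\partial_t)\,\partial_sK\le2\nu s\,\partial_tK .
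\]
Let $\xi_s$ be exponential with mean $2s^2$. For a function $g$ of polynomial growth, $\E g(t+\xi_s)-g(t)=2s^2\E g'(t+\xi_s)$. Evaluate the last display at $t+\xi_s$, take expectations, and use this identity on both sides. We obtain
\begin{equation}
\label{jump.eq}
\partial_sK(s,t)\le\frac\nu s\,\big[\E K(s,t+\xi_s)-K(s,t)\big].
\end{equation}
Take a Poisson process on $(0,1]$ with intensity $\nu\,ds/s$, and attach to each of its points $s$ an independent copy of $\xi_s$. Let $T_s$ be the sum of the variables attached to points in $(s,1]$. By \eqref{jump.eq},
\[
\frac d{ds}\E K(s,T_s)=\E\,\partial_sK(s,T_s)-\frac\nu s\,\E\big[K(s,T_s+\xi_s)-K(s,T_s)\big]\le0 .
\]
Since $T_1=0$, dominated convergence gives $K(1,0)\le\E K(0,T_0)$. Moreover,
\[
\E e^{-\lambda T_0}=\exp\Big(-\int_0^1\frac{2s^2\lambda}{1+2s^2\lambda}\,\frac{\nu\,ds}s\Big)=(1+2\lambda)^{-\nu/2},
\]
so $T_0$ is chi-square with $\nu$ degrees of freedom.

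\medskip\noindent\textbf{The second inequality.} Fix $s=1$, and write $K_m(t)$ and $Q_m(t)$ when there are $m$ observations. By the chain rule, $K_{m+1}(t)-K_m(t)$ is the expected divergence of the predictive law of $X_{m+1}$ from $N_p(0,I)$. This law has mean zero and covariance $I+\av\Delta$. Among such laws the normal one has the largest entropy, and hence the smallest divergence. Since $x-\log(1+x)\ge x^2/(2b)$ for $-1<x\le b-1$,
\[
K_{m+1}(t)-K_m(t)\ge\tfrac12\E\big[\tr\av\Delta-\log\det(I+\av\Delta)\big]\ge\frac{Q_m(t)}{4b}=\frac{\partial_tK_m(t)}b .
\]
If $N_v$ is a Poisson process of rate $b$, it follows that $v\mapsto\E K_{N_v}(t-v)$ is nondecreasing on $[0,t]$. Its values at the endpoints are $K_W(t)$ and $\E K_S(N_t)$. \qed

\subsection{Proof of Theorem \ref{test.thm}}

Write $A_S(n;\pi)$ and $A_W(t;\pi)$ for the affinities of $\PP_\pi$ with $\PP_0$. Let $\theta\pi$ be the image of $\pi$ under $\Delta\mapsto\theta\Delta$. Then $K_W(t;\theta\pi)=K_W(\theta^2t;\pi)$, and similarly for $A_W$. Fix $\delta>0$. We apply Lemma \ref{prune.lem} to priors that are least favorable to within $\delta$, and obtain two facts.
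\begin{enumerate}
\item[(a)] If $R=R_W((1+\gamma)n/a)\ge4\delta$, there is a prior $\pi$ on $\Theta$ with
\[
A_W\big((1+\gamma)n/a;\pi\big)\ge R-3\delta,\qquad K_W\big((1+\gamma/2)n/a;\pi\big)=O(1).
\]
\item[(b)] If $R_S(n)\ge4\delta$, and $\theta^2=(1-\gamma)/(1-\gamma/2)$, there is a prior $\pi$ on $\Theta$ with $A_S(n;\pi)\ge R_S(n)-3\delta$ and $K_S(n;\theta\pi)=O(1)$. By \eqref{sandwich.eq},
\[
K_W\big((1-\gamma/4)n/b;\theta\pi\big)=O(1).
\]
\end{enumerate}
In case (a), \eqref{sandwich.eq} gives $K_S(n;\pi)=O(1)$. In case (b), $K_W((1-\gamma)n/b;\pi)=O(1)$. Two laws with divergence $K$ have affinity at least $e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6). Arguing along subsequences proves the contrapositives of both statements in (i).

Now let $a,b\to1$. We claim that for integers $m\asymp n$ and any fixed $c>0$,
\begin{equation}
\label{claim.eq}
K_W\big((1+c)m;\pi\big)=O(1)\quad\Longrightarrow\quad A_S(m;\pi)-A_W(m;\pi)\to0 .
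\end{equation}
Let $\pi_\alpha$ mix $\pi$, with weight $\alpha$, and the point mass at $\Delta=0$. The function $t\mapsto K_W(t;\pi_\alpha)$ is nonnegative, nondecreasing and convex, because its derivative $Q/4$ is nonnegative and nondecreasing. It is also at most $K_W(t;\pi)$. So its derivative is $O(1/n)$ on $[0,(1+c/2)m]$, uniformly in $\alpha$. Applying \eqref{sandwich.eq} with $\gamma$ tending to zero slowly gives
\[
\sup_\alpha|K_S(m;\pi_\alpha)-K_W(m;\pi_\alpha)|\to0 .
\]
The second derivative of $\int g_\alpha\log(g_\alpha/g_0)$ in $\alpha$ is $J(\alpha)$. Thus \eqref{claim.eq} follows from Lemma \ref{binary.lem} after two integrations by parts.

In case (a), \eqref{claim.eq} with $m=n$ and monotonicity give
\[
R_S(n)\ge A_W(n;\pi)-o(1)\ge R_W\big((1+\gamma)n/a\big)-3\delta-o(1).
\]
In case (b), apply \eqref{claim.eq} to $\theta\pi$ with $m=\lceil(1-\gamma/2)n\rceil$. Discarding observations and adding noise can only increase an affinity, so
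\[
R_W\big((1-\gamma)n\big)\ge A_W(m;\theta\pi)=A_S(m;\theta\pi)-o(1)\ge R_S(n)-3\delta-o(1).
\]
If a risk on the right is below $4\delta$, the corresponding comparison holds trivially with error $4\delta$. As $\delta$ and $\gamma$ are arbitrary and $a\to1$, part (ii) follows. \qed

\subsection{Proofs of Theorems \ref{mmse.thm} and \ref{composite.thm}}

\noindent\textbf{Proof of Theorem \ref{mmse.thm}.} Symmetry of $\cA$ gives
\[
\|\cA^jM\|_{L^2}^2\le\|\cA^{j-1}M\|_{L^2}\|\cA^{j+1}M\|_{L^2},
\]
and hence $\|\cA M\|_{L^2}\le\|M\|_{L^2}^{1-1/r}\|\cA^rM\|_{L^2}^{1/r}$. Put $\omega=2\sqrt n\,e^{-r}$. By Lemma \ref{power.lem},
\[
|(M,\cA M)|\le eC_2r\sqrt\eta\;\|M\|_{L^2}^{2-1/r}\omega^{1/r}\le eC_2r\sqrt\eta\,\big(\|M\|_{L^2}^2+\omega^2\big).
\]
By Lemmas \ref{rates.lem} and \ref{key.lem}, $\partial_sV$ lies between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$ times
\[
s\sum_i\E|\nabla_i^*M|^2=ns\big[\|M\|_{L^2}^2+(M,\cA M)\big].
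\]
Also $\|M\|_{L^2}^2=2\partial_tV$. If $C_0$ is large enough, it follows that
\[
|\partial_sV-2ns\,\partial_tV|\le2ns\,\epsilon\,(\partial_tV+ne^{-2r}).
\]
Along the curve $t=(1+\epsilon)n(1-s^2)$ we get $dV/ds\le2sn^2e^{-2r}$. Along $t=(1-\epsilon)n(1-s^2)$ we get $dV/ds\ge-2sn^2e^{-2r}$. Integration over $0<s<1$ proves the inequalities for the Bayes risks. Taking suprema over priors proves them for the minimax risks. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{composite.thm}.} Take any priors $\pi_0,\pi_1$ on the two hypotheses. Draw $U\in\{0,1\}$ with mean $\alpha$, draw $\Sigma$ from $\pi_U$, and let $f(\Sigma)=\E(U\mid\Sigma)$. In either experiment,
\[
\E\av f^2=\alpha^2+\alpha^2(1-\alpha)^2J(\alpha),
\]
where $J$ is formed from the two mixtures. Call this quantity $V_S^\alpha(m)$ in $\cS_m$ and $V_W^\alpha(t)$ in $\cW_t$.

Enlarge $\eta$ to a constant multiple of $\max(\eta,1/n)$, and take $r=\lceil2\log n\rceil$. Theorem \ref{mmse.thm} then applies at every integer $m\in[(1-\gamma)n,(1+\gamma)n]$, with one $\epsilon\to0$ satisfying $\epsilon\ge n^{-1/2}$. Therefore
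\[
\int_0^1|V_S^\alpha(m)-V_W^\alpha(m)|\,d\alpha\le\int_0^1\big[V_W^\alpha((1+\epsilon)m)-V_W^\alpha((1-\epsilon)m)\big]\,d\alpha+o(1).
\]
The function $t\mapsto\int V_W^\alpha(t)\,d\alpha$ is nondecreasing with values in $[0,1]$. Each of $[(1-\gamma)n,n]$ and $[n,(1+\gamma)n]$ contains a diverging number of disjoint intervals $[(1-\epsilon)m,(1+\epsilon)m]$. So each contains an integer $m$ for which the right side is $o(1)$.

By Lemma \ref{binary.lem}, the affinities of the two mixtures in $\cS_m$ and $\cW_m$ differ by $o(1)$ at these two integers. By monotonicity, the affinity in $\cS_n$ lies between those in $\cW_{(1+\gamma)n}$ and $\cW_{(1-\gamma)n}$, up to $o(1)$. This holds for every sequence of priors, and \eqref{test.eq} follows. \qed

\subsection{Proof of Theorem \ref{sparse.thm}}

Both experiments can be split into independent experiments of the same kind whose sizes add up. In either one, set aside two pieces of size $\lfloor\gamma n/8\rfloor$. Let $Y_1,Y_2$ be their sample covariance matrices or noisy matrices.

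\medskip\noindent\textbf{Step 1: Localization.} Let $\lambda=C\sqrt{(\log n)/n}$. Since $p\le n^2$, Gaussian and Bernstein tail bounds show that, for $C$ large and with probability $1-O(n^{-q-1})$,
\[
|Y_1-\Sigma|_\infty\le\lambda,\qquad|Y_1\Omega-I|_\infty\le\lambda .
\]
The second inequality is the constraint used in the CLIME estimator of Cai, Liu and Luo (2011). Let $\hat\Omega$ be the inverse of a point in the support of the prior, chosen to satisfy this constraint if possible. On the event above, a column $h$ of $\hat\Omega-\Omega$ has at most $2k$ nonzero entries and satisfies $|Y_1h|_\infty\le2\lambda$. Hence
\[
a|h|^2\le h^TY_1h+h^T(\Sigma-Y_1)h\le2\lambda\sqrt{2k}\,|h|+2k\lambda|h|^2 .
\]
As $k\lambda\to0$, we get $|h|\le C\sqrt k\lambda$. So $\|\hat\Omega-\Omega\|_F\le C\sqrt{pk}\lambda$, and bounding by absolute column sums gives $\|\hat\Omega-\Omega\|\le Ck\lambda$. The same two bounds hold for $\Delta_1=\hat\Omega^{1/2}\Sigma\hat\Omega^{1/2}-I$.

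Put $\hat c=\tr(\hat\Omega Y_2)/p$. Conditionally on $Y_1$, the same tail bounds give $|p(\hat c-1)-\tr\Delta_1|\le C\sqrt p\lambda$ with probability $1-O(n^{-q-1})$. On this event $|\hat c-1|\le C\sqrt k\lambda$. Let $\Sigma_0=\hat c\,\hat\Omega^{-1}$, or $\Sigma_0=I$ if $\hat c\le0$. Then
\[
\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I=\hat c^{-1}\big(\Delta_1-(\hat c-1)I\big)
\]
has spectral norm at most $Ck\lambda$, Frobenius norm at most $C\sqrt{pk}\lambda$, and absolute trace at most $C\sqrt p\lambda$. So the event
\[
\mathcal H=\big\{\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}\in\cN_{\lfloor n/2\rfloor}(\eta)\big\},\qquad\eta=C(\log n)^{-5/2},
\]
has probability $1-O(n^{-q-1})$. On $\mathcal H$ the spectrum of $\Sigma_0$ lies in $[(1-o(1))a,(1+o(1))b]$.

\medskip\noindent\textbf{Step 2: Comparison.} Let $\pi^*$ be the conditional law of $\Sigma$ given $Y_1$, $Y_2$ and $\mathcal H$. Apply Theorem \ref{mmse.thm} to the prior $\pi^*$ and to observations multiplied by $\Sigma_0^{-1/2}$, with $r=\lceil(q+2)\log n\rceil$. Then $\epsilon=O((\log n)^{-1/4})$.

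In these coordinates the denoising experiment observes $\Sigma+t^{-1/2}\Sigma_0^{1/2}W\Sigma_0^{1/2}$. By adding Gaussian noise, it can be generated from $\cW_{t/\lambda_{\min}^2(\Sigma_0)}$, and it can generate $\cW_{t/\lambda_{\max}^2(\Sigma_0)}$. So for $n/2\le m\le n$, the Bayes risks under $\pi^*$ satisfy
\begin{equation}
\label{star.eq}
B_W^*\big((1+o(1))m/a^2\big)-O(n^{-q-1})\le B_S^*(m)\le B_W^*\big((1-o(1))m/b^2\big)+O(n^{-q-1}).
\end{equation}

Estimate $f$ by the Bayes rule for $\pi^*$, applied to the data that were not set aside. Its risk is at most $\E[1_{\mathcal H}B^*]+4\PP(\mathcal H^c)$, where $B^*$ is the Bayes risk under $\pi^*$ for those data. Bound $B^*$ by a Bayes risk under $\pi^*$ in the other experiment, using \eqref{star.eq}. Starting from $\cS_n$, use its right inequality with $m=n-2\lfloor\gamma n/8\rfloor$. Starting from $\cW_{(1+\gamma)n/a^2}$, use its left inequality with $m=n$.

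In the other experiment, $\E[1_{\mathcal H}B^*]$ is at most the Bayes risk under the original prior, because revealing $(Y_1,Y_2,1_{\mathcal H})$ cannot increase a Bayes risk. This gives both inequalities of the theorem. \qed

\subsection{Proof of Theorem \ref{limits.thm}}

Let $A$ be symmetric with zero diagonal. Let its entries above the diagonal be independent, equal to $\pm\tau$ with probability $1/(2p)$ each and to zero otherwise, where $\tau\le n^{-1/2}$. With probability tending to one, $A\in\mathcal Z$ and $0.9p\tau^2\le\|A\|_F^2\le1.1p\tau^2$. Our prior is the law of $A$ conditioned on this event. The conditioning changes the joint law by $o(1)$ in total variation, so it may be ignored in the lower bounds.

\medskip\noindent\textbf{(i)} Take $\tau=n^{-1/2}$, so that $p\tau^2\to\infty$. An action is a vector $x\in[-1,1]^p$, and the loss is $1\{x^TAx<p\tau^2/4\}$.

In $\cS_1$, let $x_j=\sin X_{1j}$. Given $A$, the mean of $x^TAx$ is
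\[
e^{-1}\sum_{j,k}A_{jk}\sinh A_{jk}\ge0.3p\tau^2 .
\]
By the Poincar\'e inequality, $\|\operatorname{Cov}(x)\|\le2$ and $\operatorname{Var}(x^TAx)\le8\E|Ax|^2\le Cp\tau^2$. So the risk tends to zero.

In $\cW_{C_1n}$ the entries of $A$ above the diagonal are independent a posteriori. Those of $\av A$ are independent and symmetrically distributed. If $L_\pm$ are the likelihood ratios of $A_{jk}=\pm\tau$ to $A_{jk}=0$, then
\[
\E\av{A_{jk}}^2\le2\Big(\frac\tau{2p}\Big)^2\E_0(L_+-L_-)^2\le e^{C_1}\tau^2/p^2 .
\]
The maximum of $x^T\av Ax$ over the cube is attained at one of its $2^p$ vertices. By Hoeffding's inequality for the signs of the entries, this maximum has expectation at most $C\sqrt p\,\E\|\av A\|_F\le C\sqrt p\,\tau$. For any action, the posterior variance of $x^TAx$ is at most $4\sum_{j<k}\av{A_{jk}^2}$, whose mean is at most $2p\tau^2$. Since $\sqrt p\,\tau=o(p\tau^2)$, the Bayes risk tends to one.

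\medskip\noindent\textbf{(ii)} Take $\Omega=I+A$ and $\tau^2=n^{-1}(n/p)^{1/4}$. On the support of the prior, for large $n$,
\[
\tr\Sigma-p=\tr A^2(I+A)^{-1}\ge\tfrac12(p/n)^{3/4}.
\]
The standard deviation of $\tr S$ is $O(\sqrt{p/n})$, so a test based on $\tr S$ is consistent. For the observation $\Omega+(C_1n)^{-1/2}W$, the chi-square divergence of the unconditioned mixture from the null is
\[
\big[1+p^{-2}(\cosh(C_1n\tau^2)-1)\big]^{p(p-1)/2}-1 .
\]
This tends to zero because $n\tau^2\to0$. \qed

\subsection{Proof of Lemma \ref{power.lem}}

The proof expands $\cA^rM$ into products of matrices and traces, in the manner of the loop equations of random matrix theory. The point is that no factor of $p$ appears.

\medskip\noindent\textbf{Step 1: A factorization.} Hold $y$ fixed. The posterior weight of $\Delta$ depends on the sample only through the factor $\exp(\frac n2\tr GS)$ and the normalization. All functions below are thus given by formulas in $S$, which we extend to all symmetric $S$.

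Let $D_{jl}$ be the derivative in the direction $(e_je_l^T+e_le_j^T)/n$, so that $\partial/\partial X_{ij}=\sum_lX_{il}D_{jl}$. For $T\in\{I,S\}$ define
\[
(\cD_TF)_{jh}=\sum_{k,l}T_{lk}\,D_{jl}F_{kh}.
\]
Then $\nabla_i^*F=\tilde F^TX_i$, where $\tilde F=F-\av GF-\cD_IF$. Also $n^{-1}\sum_i\nabla_i(\tilde F^TX_i)=\tilde F+\cD_S\tilde F$. Writing $\mathcal M$ for left multiplication by $\av G$, we obtain
\begin{equation}
\label{factor.eq}
\cA=(\mathrm{Id}+\cD_S)(\mathrm{Id}-\mathcal M-\cD_I)-\mathrm{Id}=\cD_S-\mathcal M-\cD_I-\cD_S\mathcal M-\cD_S\cD_I .
\end{equation}

\medskip\noindent\textbf{Step 2: Expansion into monomials.} Let $\Delta^1,\Delta^2,\dots$ be replicas, that is, independent draws from the posterior. Let $G^1,G^2,\dots$ be the corresponding values of $G$, and let $\av\cdot$ average over all replicas. We use the following terms.
\begin{itemize}
\item A \emph{letter} is one of the matrices $\Delta^\beta$ or $G^\beta$.
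\item A \emph{word} is a product $\Lambda_1T_1\Lambda_2\cdots T_{j-1}\Lambda_j$ of $j\ge1$ letters, with each $T_i\in\{I,S\}$. The transpose of a word is a word.
\item A \emph{loop} is a scalar $n^{-1}\tr(wT)$, where $w$ is a word and $T\in\{I,S\}$.
\item A \emph{monomial} is $n^{-g}\av{f(\Delta^1)\,o_1\cdots o_c\,w}$, where $g,c\ge0$, the $o_i$ are loops, and $w$ is a word.
\end{itemize}
If a monomial has $d$ letters in all, its \emph{weight} is $d+c+g$. It has $c\le d$ loops and at most $d$ explicit factors $S$, and it involves $m\le d+1$ replicas. The function $M=\av{f(\Delta^1)\Delta^1}-\av{f(\Delta^1)\Delta^2}$ is a difference of two monomials of weight one.

The operator $\mathcal M$ replaces $w$ by $G^{m+1}w$. By the product rule, $\cD_T$ produces terms of three kinds.
\begin{enumerate}
\item Differentiating the posterior weights replaces $w$ by
\[
\Big(\sum_{\beta\le m}G^\beta-mG^{m+1}\Big)Tw .
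\]
\item Differentiating a factor $S$ in $w=w_1Sw_2$ replaces $w$ by
\[
n^{-1}w_1^TTw_2+n^{-1}\tr(w_1T)\,w_2 .
\]
\item Differentiating a factor $S$ in a loop, written cyclically as $n^{-1}\tr(w_1S)$, removes that loop and replaces $w$ by $n^{-2}(w_1+w_1^T)Tw$.
\end{enumerate}
In the first kind, $d$ increases by one. In the second, either $g$ or $c$ increases by one. In the third, $g$ increases by two and $c$ decreases by one. So each of $\mathcal M$, $\cD_I$ and $\cD_S$ maps a monomial to a signed sum of at most $2m+2d\le4d+2$ monomials, each with weight larger by exactly one.

Consequently, a product of $j\le2r$ of these operators maps $M$ to a signed sum of at most $2(10r)^j$ monomials of weight $j+1$.

\medskip\noindent\textbf{Step 3: The size of a monomial.} Let $X$ be the $p\times n$ data matrix and $Z=[\,I,\ X/\sqrt n\,]$. Then $I=ZP_0Z^T$ and $S=ZP_1Z^T$, where $P_0,P_1$ are complementary coordinate projections. Write $\hat\Lambda=Z^T\Lambda Z$, and set
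\[
\zeta(\Delta,X)=\max_{\Lambda\in\{\Delta,G\}}\max\Big\{\|\hat\Lambda\|,\ \frac{\|\hat\Lambda\|_F}{\sqrt n},\ \frac{|\tr\hat\Lambda P_0|}n,\ \frac{|\tr\hat\Lambda P_1|}n\Big\}.
\]
A word is the upper left block of a product of matrices $\hat\Lambda$ and projections. Its Frobenius norm is therefore at most $\sqrt n$ times the product of the values of $\zeta$ over its letters. A loop is at most the corresponding product in absolute value. For one letter this holds by definition. For more letters, bound two factors in Frobenius norm and the others in spectral norm.

We next bound $\zeta$ at the true parameter. We may assume that $\eta$ is small. Since $G=s\Delta-s^2\Delta^2(I+s\Delta)^{-1}$, both choices of $\Lambda$ satisfy
\[
\|\Lambda\|\le2\eta,\qquad\|\Lambda\|_F\le2\eta\sqrt n,\qquad|\tr\Lambda|\le2\eta n .
\]
For a unit vector $v\in\mathbb R^n$, the vector $Xv$ is $N_p(0,I+s\Delta)$. So $(Xv)^T\Lambda(Xv)$ has mean $O(\eta n)$. By the tail bound for Gaussian quadratic forms, it deviates from its mean by more than $C\eta(\sqrt{nz}+z)$ with probability at most $2e^{-z}$. The same holds for $\Lambda^2$, with $\eta^2$ in place of $\eta$. A union bound over a $1/4$-net of size $9^n$ shows that, with probability at least $1-8e^{-z}$,
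\[
\|X^T\Lambda X\|\le C\eta(n+z),\qquad\|\Lambda X\|^2\le C\eta^2(n+z)
\]
for both choices of $\Lambda$. Then $\|\hat\Lambda\|\le C\eta(1+z/n)$.

The matrix $\hat\Lambda$ differs from $\Lambda\oplus0$ by a matrix of rank at most $2n$. Also $\tr\hat\Lambda P_0=\tr\Lambda$, and $P_1$ has rank $n$. So $\zeta\le C\eta(1+z/n)$ on the same event. Integrating this tail gives, for an absolute constant $C_3\ge1$,
\[
\E\zeta^{2d}\le(C_3\eta)^{2d},\qquad d\le3n .
\]
This range covers all $d\le2r+1$, because the hypotheses imply $r\le\sqrt n$.

By Bayes' rule, each pair $(\Delta^\beta,X)$ has the same law as $(\Delta,X)$. Jensen's and H\"older's inequalities now bound the $L^2$ norm of a monomial by
\[
n^{1/2-g}(C_3\eta)^d\le\sqrt n\,(C_3\eta)^{d+g}\le\sqrt n\,(C_3\eta)^{(d+c+g)/2}.
\]
Here we used $1/n\le C_3\eta\le1$ and $c\le d$.

\medskip\noindent\textbf{Step 4: Conclusion.} By \eqref{factor.eq}, $\cA^r$ is a signed sum of $5^r$ products of $j$ operators, with $r\le j\le2r$. Take $C_2=50\sqrt{C_3}$. By Steps 2 and 3, each product applied to $M$ has norm at most
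\[
2\sqrt n\,\big(10r\sqrt{C_3\eta}\big)^j\le2\sqrt n\,\big(10r\sqrt{C_3\eta}\big)^r .
\]
Adding the $5^r$ terms proves the lemma. \qed

\end{document}
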